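\documentclass[twocolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Ticket-Counting Proof of Nash Stability in Anonymous Hedonic Games with Social Inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jang, Shin, and Tsourdos showed that $n_a$ agents who never prefer more co-workers at a task have a Nash stable partition, and that one can be determined in at most $n_a(n_a+1)/2$ iterations. This paper gives a simpler proof. Each task issues tickets numbered $1,2,2,3,3,3,\dots$, and old tickets expire by a rule that ignores preferences. Stability is one chain of three comparisons, and the bound is a count of tickets. There is no induction on the agents, and the agents without a valid ticket may draw in any order. When all the agents start idle, a simple order makes every draw a best response. For best responses from an arbitrary initial partition, we show that the same bound can fail if the first agent is chosen without knowledge of the preferences, and that a suitable order needs at most $5n_a(n_a+1)/4$ iterations.
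\end{abstract}

\begin{IEEEkeywords}
Task allocation, Hedonic games, Congestion games, Nash stability, Best responses
\end{IEEEkeywords}

\section{Introduction}

A robotic swarm with several tasks has to divide itself into teams. If each robot (or \emph{agent}) follows its own interest, the division lasts only when no agent gains by changing teams alone. Such a division is called \emph{Nash stable}.

Jang, Shin, and Tsourdos \cite{JST} studied this problem in a game named GRAPE, where an agent cares only about its task and the size of its team. Their main result \cite[Theorems 1 and 2]{JST} assumes \emph{social inhibition}: at any given task, a smaller team is at least as good as a larger one. It states that a Nash stable partition of $n_a$ such agents exists and can be determined within $n_a(n_a+1)/2$ iterations, each being one agent's choice of a task.

The proofs of this bound known to us add the agents one by one and follow the deviations that each newcomer sets off. In this paper, every task instead announces a team size, and the announcements rise along a sequence fixed in advance. No agent is ever tested for a wish to deviate, and the iterations can be counted without looking at any preference.

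Section \ref{sec:related} reviews earlier proofs. Section \ref{sec:main} gives the model, the complete proof of the main result, and a decentralized implementation. Section \ref{sec:analysis} discusses adaptability and the order of decisions. Section \ref{sec:start} examines a further assertion of \cite{JST} about arbitrary initial partitions, and Section \ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\subsection{Congestion Games}

GRAPE with social inhibition is a singleton congestion game with player-specific payoffs. The existence theorem is therefore due to Milchtaich \cite{Milchtaich}; see also \cite{KLW}, and \cite{ARV} for an extension to matroids. Milchtaich's proof is the simplest earlier one that we know, and it is the closest to ours. It inserts an agent into an equilibrium of the others and follows a maximal chain of best responses, in which each mover leaves the coalition that the previous mover joined. A lemma shows that no agent moves twice in the chain, and the end of the chain is checked to be an equilibrium. Induction on the agents gives existence, and adding up the chain lengths gives $n_a(n_a+1)/2$.

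Milchtaich also showed that best responses can cycle, but that with $r$ strategies some sequence of at most $r\,n_a(n_a+1)/2$ of them reaches an equilibrium from any initial state. Ackermann and R\"oglin \cite{AR} studied such dynamics by tracking overloaded and underloaded resources.

\subsection{Hedonic Games and Matching}

Darmann \cite{Darmann} gave a recursive algorithm for the same problem in group activity selection. The proof in \cite{JST} is an insertion argument that tracks how many more co-workers each agent would tolerate. According to Siialov and Suzdaltsev \cite[footnote 7]{SS}, the insertion argument reappears in Copland's work on school choice.

Our proof borrows a familiar principle from deferred acceptance \cite{GS} and ascending auctions \cite{DGS}: if the available offers only get worse, a choice that was best when made stays at least as good as every later offer. Congestion also plays the role of a price in \cite{BM}. To our knowledge, the ticket sequence, its expiry rule, and the resulting proof are new.

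\subsection{Main Contributions}

All the results assume social inhibition.
\begin{enumerate}
\item We prove existence and the bound $n_a(n_a+1)/2$ directly, with no auxiliary lemma (Theorems \ref{thm:exist} and \ref{thm:conv}). Ties are allowed, and iterations in which the agent stays put are counted. From the initial partition used by the algorithm of \cite{JST}, the iterations can all be best responses.
\item The same argument gives a decentralized algorithm for strongly connected networks and the linear bound of \cite{JST} for absorbing a new agent (Propositions \ref{prop:dec} and \ref{prop:adapt}).
\item For best responses from an arbitrary partition, we give a counterexample to the exact bound under the release schedule of \cite{JST}. We then prove the bound $5n_a(n_a+1)/4$ for a suitably chosen order (Theorem \ref{thm:start}). This part is not used in the main proof.
\end{enumerate}

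\section{GRAPE with Tickets}\label{sec:main}

\subsection{Problem Formulation}

\begin{definition}[\emph{GRAPE}]
An instance has agents $a_1,\dots,a_{n_a}$ and tasks $t_0,t_1,\dots,t_{n_t}$. Agent $a_i$ has a complete and transitive preference $\succeq_i$ over the pairs $(t_j,p)$, read as ``task $t_j$ with $p$ participants.'' The \emph{void task} $t_0$ stands for being idle, and every agent is indifferent among the pairs $(t_0,p)$. For $p>n_a$, we identify $(t_j,p)$ with $(t_j,n_a)$.
\end{definition}

\begin{definition}[\emph{Nash stable}]
A \emph{partition} places every agent at one task, and $S_j$ denotes the possibly empty coalition at $t_j$. Agent $a_i\in S_j$ is \emph{satisfied} if $(t_j,|S_j|)\succeq_i(t_l,|S_l|+1)$ for all $l\ne j$. The partition is \emph{Nash stable} if every agent is satisfied.
\end{definition}

\begin{definition}[\emph{SPAO}]
An instance is \emph{single-peaked-at-one} (SPAO) if $(t_j,p)\succeq_i(t_j,q)$ for all $i$, $j$, and $p\le q$. This is the formal meaning of social inhibition.
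\end{definition}

\begin{definition}[\emph{Iteration}]
In an \emph{iteration}, one \emph{deciding agent} $a_i$ compares $n_t+1$ pairs, one per task. It goes to the task of a most preferred pair, staying where it is if that is among the best. The iteration is a \emph{best response} if the pairs compared are $(t_j,|S_j\cup\{a_i\}|)$ for the current partition, as in \cite[Algorithm 1]{JST}.
\end{definition}

\subsection{Proposed Approach: Ticket Rolls}

Give every task, including $t_0$, a roll of tickets numbered
\[
1,\ 2,2,\ 3,3,3,\ 4,4,4,4,\ \dots
\]
Agents value a ticket of $t_j$ numbered $p$ as the pair $(t_j,p)$. At any moment, let $x_j+1$ be the number on the next ticket of $t_j$. \emph{The last $x_j$ tickets drawn from $t_j$ are valid}, and the earlier ones have expired. An agent without a valid ticket is \emph{waiting}.

\begin{algorithm}
\caption{Ticket procedure}\label{alg}
\begin{algorithmic}[1]
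\While{some agent is waiting}
\State Choose any waiting agent
\State It compares the next tickets of all the rolls
\State It draws a best one and goes to that task
\EndWhile
\end{algorithmic}
\end{algorithm}

Each pass of the loop is one iteration. For example, after the tickets $1,2,2,3,3$ of $t_j$ have been drawn, $x_j=2$ and the two 3's are valid. One more draw makes $x_j=3$.

In general, a draw from $t_j$ creates a valid ticket, and either raises $x_j$ by one or makes the oldest valid ticket of $t_j$ expire. Hence no agent holds two valid tickets, and exactly $x_j$ of the agents at $t_j$ are not waiting.

We say that the agents follow the \emph{recall order} if, whenever a ticket expires, its holder is the next deciding agent.

\subsection{Existence and Convergence}

\begin{theorem}[\emph{Existence}]\label{thm:exist}
For a SPAO instance, Algorithm \ref{alg} stops at a Nash stable partition.
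\end{theorem}

\begin{proof}
Since $x_j\le n_a$, only finitely many tickets can be drawn. At the end nobody is waiting, so $|S_j|=x_j$ for all $j$.

Let $a_i\in S_j$ hold a valid ticket numbered $p$. All $x_j$ tickets numbered $x_j$ have been drawn from $t_j$, and this ticket is among the last $x_j$ drawn, so $p\ge x_j$. When $a_i$ chose it, any other task $t_l$ offered some number $q\le x_l+1$. By SPAO, the choice of $a_i$, and SPAO again,
\begin{equation}\label{eq:chain}
(t_j,x_j)\succeq_i(t_j,p)\succeq_i(t_l,q)\succeq_i(t_l,x_l+1).
\end{equation}
Thus $a_i$ is satisfied.
\end{proof}

\begin{theorem}[\emph{Convergence}]\label{thm:conv}
From any initial partition, Algorithm \ref{alg} takes at most $n_a(n_a+1)/2$ iterations. If the agents start at $t_0$ and follow the recall order, every iteration is a best response.
\end{theorem}

\begin{proof}
Just before any iteration, some agent is waiting, so $\sum_j x_j\le n_a-1$. The number of tickets drawn so far from $t_j$ is at most $(1+\dots+x_j)+x_j=x_j(x_j+3)/2$. The number of earlier iterations is therefore at most
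\[
\sum_j \frac{x_j(x_j+3)}{2}\le\frac{(n_a-1)(n_a+2)}{2}=\frac{n_a(n_a+1)}{2}-1 .
\]

Under the recall order, any waiting agent other than the deciding one has never drawn, so it is still at $t_0$, whose size is irrelevant. Each task $t_j\neq t_0$ thus has exactly $x_j$ agents besides the deciding agent. The next tickets $(t_j,x_j+1)$ are then its actual options.
\end{proof}

This completes the proof of \cite[Theorems 1 and 2]{JST}.

\begin{remark}[\emph{Comparison with the insertion proof}]
Under the recall order, a run resembles Milchtaich's chains, except that the agent asked to decide again is selected by the age of its ticket. The insertion proof has to locate the unsatisfied agents after each move, show that a mover does not move again, and restore stability before each arrival. None of these steps occurs above. Stability is checked once, preferences enter only through (\ref{eq:chain}), and any number of agents may be waiting at the same time.
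\end{remark}

\subsection{Decentralized Algorithm}

Because waiting agents may draw in any order, Algorithm \ref{alg} can be combined with the mutual exclusion idea of \cite{JST}, under which the most advanced local state prevails.

Each agent stores a \emph{record}, that is, an initially empty list of draws, each naming an agent and a task. Records are ordered by length, and then lexicographically. Each agent repeatedly checks its record, appends its own draw if it is waiting there, and sends the record to its neighbors. It adopts any greater record that it receives. The agents need not be synchronized: a \emph{time step} is any period in which every agent checks its record and every link delivers a message sent in that period.

\begin{proposition}\label{prop:dec}
Consider a SPAO instance and a fixed strongly connected network of diameter $d_G\ge1$. After $O(d_Gn_a^2)$ time steps, all the agents permanently hold the same record, and it describes a Nash stable partition.
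\end{proposition}

\begin{proof}
Every record is an initial part of a run of Algorithm \ref{alg}. Hence the greatest length $L$ of a record increases at most $n_a(n_a+1)/2$ times. Suppose that $L$ stays constant for $2d_G+1$ time steps. After the first $d_G$ of them, every agent's record has length $L$, so no draw occurs in the others. After $d_G$ more, every agent holds the greatest record. In the last step nobody draws, so nobody is waiting in this record. It is therefore final, and Theorem \ref{thm:exist} applies.
\end{proof}

The proof is unchanged if only draws that respect the recall order are permitted. Every record is then a sequence of best responses from the partition with all the agents at $t_0$.

\section{Analysis}\label{sec:analysis}

\subsection{Adaptability}\label{sec:restart}

Given any partition and an agent $a_r$, define a \emph{restart} as follows. Let $x_j$ count the agents other than $a_r$ at $t_j$. Advance the roll of $t_j$ to its first ticket numbered $x_j+1$, and hand the $x_j$ tickets numbered $x_j$ to these agents. Then run Algorithm \ref{alg} in the recall order.

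Only one agent is waiting at a time, so every iteration is a best response. The run stops as soon as some task $t_j$ has issued $x_j+1$ new tickets. This takes at most $1+\sum_jx_j=n_a$ iterations, and we recover \cite[Lemma 1]{JST}.

\begin{proposition}\label{prop:adapt}
In a SPAO instance with $n_a$ agents, suppose that the agents other than a newcomer $a_r$ form a Nash stable partition among themselves. Then a restart reaches a Nash stable partition within $n_a$ best responses.
\end{proposition}

\begin{proof}
By the assumed stability, each ticket handed out is at least as good for its holder as the next ticket of any other task. So (\ref{eq:chain}) holds for these tickets as well as for the drawn ones.
\end{proof}

\subsection{Robustness to the Order of Decisions}

The bound of Theorem \ref{thm:conv} holds for every order of \emph{draws}. The discussion of the decentralized algorithm in \cite{JST} applies the same bound to a random order of \emph{best responses}. However, no bound holds for all such orders, even from the void task. The next example adds an opening sequence to a known cycle \cite{Milchtaich,AR}.

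\begin{example}
An agent of type $[j,p;l]$ has three indifference classes. The best is $t_j$ with at most $p$ participants, the second is $t_l$ with any number, and the third is everything else. This preference is SPAO. Let $a_1,\dots,a_6$ have the types
\[
[1,1;2],\ [2,1;3],\ [3,1;1],\ [4,2;3],\ [4,1;0],\ [4,6;0].
\]
Starting with everyone at $t_0$, the moves $a_5\to t_4$, $a_6\to t_4$, $a_4\to t_3$, $a_1\to t_1$, $a_2\to t_2$, $a_3\to t_1$, $a_5\to t_0$, $a_4\to t_4$ are best responses. Further best responses take the task indices of $a_1,a_2,a_3$ around the cycle
\[
121\to221\to223\to233\to133\to131\to121 .
\]
\end{example}

\section{GRAPE with Arbitrary Initial Partitions}\label{sec:start}

Algorithm \ref{alg} meets the bound $n_a(n_a+1)/2$ from every initial partition. Its tickets do not count waiting agents, however, so its draws need not be best responses. A note within the proof of \cite[Theorem 2]{JST} asserts the bound for any initial partition when the agents are frozen in place and released one at a time in arbitrary order. If frozen agents count toward coalition sizes, this assertion is false.

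\begin{example}\label{ex:start}
Two agents prefer working alone at any of $t_1,t_2,t_3$ to being idle, and being idle to sharing. When alone, $a_1$ ranks $t_2\succ t_3\succ t_1$ and $a_2$ ranks $t_3\succ t_1\succ t_2$. Start with $a_1$ at $t_1$ and $a_2$ at $t_2$, and let $a_1$ decide first. The moves
\[
a_1\to t_3,\quad a_2\to t_1,\quad a_1\to t_2,\quad a_2\to t_3
\]
are then forced, whereas $n_a(n_a+1)/2=3$. By symmetry, either choice of the first agent leads to four moves for some preferences.
\end{example}

The quadratic growth asserted in \cite{JST}, with no dependence on $n_t$, does hold for a suitable order. As in \cite{Milchtaich}, we first move a surplus agent and then a vacancy. We shorten the route of the vacancy by splicing cycles, as in Hierholzer's classical construction of Euler tours.

\begin{lemma}\label{lem:one}
In a SPAO instance with $k$ agents, suppose that every agent except possibly $a_r$ is satisfied. Then some sequence of at most $5k/2$ best responses reaches a Nash stable partition.
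\end{lemma}

\begin{proof}
\emph{Surplus}: Let $a_r$ be at $t_s$. Perform the restart of Section \ref{sec:restart}, and let $x_j$ keep its initial meaning. After at most $k$ best responses, some task $t_e$ has $x_e+1$ members, all of whom have drawn, and every other task $t_j$ has $x_j$. An agent $a_i$ at $t_j$ that has drawn satisfies
\begin{equation}\label{eq:drawn}
(t_j,x_j+1)\succeq_i(t_l,x_l+1)\quad\text{for all }l .
\end{equation}
Such agents are satisfied. If $e=s$, the coalition sizes are the original ones, so the other agents are satisfied too, and we are done.

Otherwise, put $z_j=x_j+1$ for $j\in\{s,e\}$ and $z_j=x_j$ for the other tasks. Every agent $a_i$, with $t_j$ its task, satisfies
\begin{equation}\label{eq:seat}
(t_j,z_j)\succeq_i(t_l,z_l+1)\quad\text{for all }l .
\end{equation}
If $a_i$ has drawn, this follows from (\ref{eq:drawn}). If not, then $a_i$ was originally satisfied at $t_j$, and $j\ne e$. In that case $z_j$ is the original size of $S_j$, and each $z_l$ is at least the original size of $S_l$, which gives (\ref{eq:seat}).

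\emph{Vacancy}: Give each task $t_j$ exactly $z_j$ seats, each valued as $(t_j,z_j)$, and seat its members. One seat, at $t_s$, is vacant. In a \emph{shift}, an agent that strictly prefers the vacant seat to its own takes it. A shift preserves (\ref{eq:seat}). It is a best response, because the mover's task is full and, by (\ref{eq:seat}), no other full task offers an improvement. When no shift is possible, (\ref{eq:seat}) and SPAO show that the partition is Nash stable. A shift improves one agent's seat and changes no other, so some finite sequence $\Sigma$ of shifts ends in such a state.

\emph{Shortening}: Consider the permutation of the seats that sends each agent's first seat in $\Sigma$ to its last, and the first vacant seat to the last vacant seat. Let $C_0$ be its cycle through the first vacant seat. Let $C_1,\dots,C_m$ be its other cycles of length at least two, in the order in which $\Sigma$ first vacates one of their seats. Then $m\le k/2$. No agent returns to a seat, so every seat that is ever vacant lies in one of $C_0,\dots,C_m$.

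Build a new sequence. First, the agents starting in $C_0$ move straight to their last seats, each as that seat becomes vacant. Every seat of $C_0$ is vacant at some moment of this sequence.

Now take $h=1,\dots,m$ in turn. The first shift of $\Sigma$ that vacates a seat of $C_h$ takes some agent $a$ from its first seat to a seat $w$ in $C_0\cup\dots\cup C_{h-1}$. At a moment of the new sequence when $w$ is vacant, insert the following moves. Agent $a$ goes to $w$, the other agents starting in $C_h$ go to their last seats as these become vacant, and $a$ goes to its last seat. The insertion makes every seat of $C_h$ vacant at some moment. It leaves $w$ vacant again, so the later moves, which do not involve $C_h$, remain possible.

Every agent visits a subsequence of the seats it visited in $\Sigma$, so all these moves are shifts. They end in the same state as $\Sigma$, and there are at most $k+m\le3k/2$ of them.
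\end{proof}

\begin{theorem}[\emph{Convergence: arbitrary initial partition}]\label{thm:start}
From any partition of a SPAO instance, some sequence of at most $5n_a(n_a+1)/4$ best responses reaches a Nash stable partition.
\end{theorem}

\begin{proof}
Take $k=1,\dots,n_a$ in turn, and suppose that $a_1,\dots,a_{k-1}$ are satisfied. Freeze $a_{k+1},\dots,a_{n_a}$, and let $b_j$ of them be at $t_j$. Reading $(t_j,p)$ as $(t_j,p+b_j)$ gives a SPAO instance on $a_1,\dots,a_k$ with the same best responses. By Lemma \ref{lem:one}, at most $5k/2$ best responses satisfy these $k$ agents. Summing over $k$ gives the bound.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For SPAO preferences, one ticket sequence yields both parts of the main result of \cite{JST}. Each number $p$ appears $p$ times, so every member of a final coalition of size $p$ has accepted a size of at least $p$. Counting the same tickets gives $n_a(n_a+1)/2$.

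For best responses from an arbitrary partition, Example \ref{ex:start} rules out that exact bound when the first agent is chosen without knowledge of the preferences. We have not determined whether an order chosen with full knowledge always attains it. Theorem \ref{thm:start} comes within a factor of $5/2$.

\end{document}
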